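# Fair Worker Selection by a Greedy Lottery: A Short Proof of the $(1-1/e)$ Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, and Ji showed that multi-round monotone submodular maximization with cardinality and fairness constraints admits an efficient policy that meets every feasible fairness requirement and earns a $(1-1/e)$ fraction of the optimal time-average utility. We give a short, discrete proof of this result. It uses a different policy, which fills each round by at most $k$ draws from a lottery with one ticket per worker and one reusable ticket for a greedy step. Fairness follows from one identity about a single draw, and the ratio follows from one inequality about the same draw. The proof needs no linear program, multilinear extension, differential equation, or rounding. The ratio has no error term, and a round with $n$ available workers costs at most $nk$ oracle queries. We also give short proofs of the guarantees for the three original algorithms.

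## I. Introduction

A federated learning server can usually involve only $k$ of its $n$ workers in a training task. If it always chooses the most useful ones, the others have little reason to stay. Li, Liu, and Ji [1] therefore promise each worker $u$ a fraction $r_u$ of the rounds, and maximize the time average of a monotone submodular utility subject to these promises. They call this problem MMSM-CF.

Their main result [1, Theorems 1 and 2] is that the promises cost nothing in the approximation ratio: an efficient stationary policy keeps all of them and achieves $1-1/e$. Their policy, FairCG1, is analyzed in four steps:

1. A theorem from stochastic network optimization [2] reduces the problem to a linear program of exponential size.
2. A differential inequality bounds the multilinear extension along a continuous greedy trajectory.
3. Dependent rounding turns the endpoint into a set while preserving marginals and not decreasing expected utility.
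4. Discretization and sampling, whose analysis is deferred to [3], turn the trajectory into an algorithm. This takes $O(n^8)$ oracle queries and introduces an $o(1)$ error.

This paper makes the following contributions.

- We prove the main result without any of these four steps (Theorems 1 and 2). The policy, Fair Lottery Greedy (FairLG), adds workers to a set one at a time, and we analyze it exactly as it is run. The whole proof consists of Section IV-A and Appendices A–C. Its only external ingredient is Hoeffding's inequality, which is needed only for a finite-horizon tail bound.

- The new proof gives the ratio $1-1/e$ exactly, with at most $nk$ queries per round. Alternatively, $O(n^2k)$ queries suffice for all rounds together (Corollary 1).

- The theorems of [1] are worded for the particular algorithms FairCG1, FairCG2, and FairDG, so we also prove them in that form (Theorems 3 and 4). For the first two algorithms our argument is the standard one with the linear program removed, and we claim no new idea there. For FairDG, a short induction replaces several pages of case analysis. The proof for FairLG uses neither theorem.

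Section II reviews earlier work, and Section III fixes the model. Sections IV and V treat long-term and short-term fairness, and Section VI concludes. Full proofs are in the Appendix.

## II. Related Work

**Submodular Maximization:** The greedy algorithm, and inequality (9) on which its analysis rests, are due to Nemhauser, Wolsey, and Fisher [4]. Continuous greedy with rounding extends the ratio $1-1/e$ to matroids [3], [5]. The recent Poisson process of Ganz Rozenman, Kulik, Schwartz, and Singh [6] avoids discretization and rounding for matroids. It still uses the multilinear extension, and its guarantee does not address lower bounds on selection probabilities.

Our utility argument has two ancestors. Calinescu, Chekuri, Pál, and Vondrák [5] add elements at prescribed rates and show that the expected gap to an upper bound decays exponentially, but their process does not control the size of the set. Weighting the objective by a factor that grows during the run is the idea behind distorted greedy algorithms [7], [8].

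**Fairness Through Randomization:** Tang, Yuan, and Mensah-Boateng [9] and Tang and Yuan [10] obtain the ratio $1-1/e$, up to an additive error, for more general group constraints that hold in expectation. They run the ellipsoid method, with an algorithm for submodular-plus-linear objectives as the separation oracle. This is the only other route to the main result of [1] that we know of.

**Sampling with Prescribed Probabilities:** Brewer [11] showed how to draw a sample of fixed size, one unit at a time, with given inclusion probabilities. Our draw probabilities are his, extended by a reusable ticket. Our fairness identity is essentially the correctness proof of his method, viewed as a splitting procedure in the sense of Deville and Tillé [12]. What we believe to be new is that these draws can be interleaved with adaptive greedy steps, and that the result achieves $1-1/e$.

## III. System Model and Problem Formulation

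We use the model of [1]. Let $\mathcal N$ be a set of $n$ workers, and let $k\in\{1,\dots,n\}$. The utility $f:2^{\mathcal N}\to\mathbb R_+$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. Write $\Delta(u|S)=f(S\cup\{u\})-f(S)$.

A *schedule* is a possibly random sequence $S_1,S_2,\dots$ of sets of at most $k$ workers. Given $\mathbf r\in[0,1]^{\mathcal N}$, the schedule is *fair* if

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\{u\in S_t\}\ge r_u\qquad\text{for all }u\in\mathcal N. \tag{1}$$

Its *time-average utility* is $\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[f(S_t)]$. We assume that $\mathbf r$ is feasible, meaning that a fair schedule exists. Let $U_{\rm opt}$ be the supremum of the time-average utility over all fair schedules.

Summing (1) over the workers shows that the unpromised capacity

$$r_*\triangleq k-\sum_{u\in\mathcal N}r_u$$

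is nonnegative.

## IV. MMSM-CF with Long-Term Fairness Guarantees

### A. FairLG

#### 1) Algorithm Design

Worker $u$ holds a ticket of mass $r_u$. Drawing it selects $u$ and removes the ticket. An additional ticket $*$ has mass $r_*$. Drawing it triggers a greedy step, and it is never removed.

The algorithm keeps the selected set $S$, the pool $Q$ of remaining tickets, their total mass $K$, and the number $m$ of remaining draws. We call $s=m/K$ the *clock*. Each ticket is drawn with probability proportional to its mass divided by the amount by which drawing it would lower the clock.

> **Algorithm 1: Fair Lottery Greedy (FairLG).** Independently in each round $t$:
>
> 1. Set $S=\{u\in\mathcal N:r_u=1\}$, $\;Q=(\mathcal N\setminus S)\cup\{*\}$, and $m=K=k-|S|$.
> 2. While $m\ge1$:
>    - Let $K_*=K$, and let $K_u=K-r_u$ for each worker $u\in Q$. For $v\in Q$, put $d_v=\dfrac mK-\dfrac{m-1}{K_v}$.
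>    - Draw $v\in Q$ with probability $p_v$ proportional to $r_v/d_v$.
>    - If $v=*$, add to $S$ a worker $u$ maximizing $\Delta(u|S)$. Otherwise, add $v$ to $S$ and delete $v$ from $Q$.
>    - Replace $(m,K)$ by $(m-1,K_v)$.
> 3. Output $S_t=S$.

A worker chosen by a greedy step keeps its ticket. If that ticket is drawn later, $S$ does not change. In all cases $|S_t|\le k$.

The loop maintains three facts:

- $K=\sum_{v\in Q}r_v$.
- Every worker outside $Q$ belongs to $S$.
- $m\le K$. Indeed, workers in $Q$ have $r_u<1$, so $K_v>K-1\ge m-1\ge0$.

Thus, unless the loop is empty, the clock starts at $1$ and ends at $0$. At each draw,

$$d_*=\frac1K,\qquad d_u=\frac{1-sr_u}{K-r_u}=\frac1K\cdot\frac{K-mr_u}{K-r_u}\quad\text{for workers }u\in Q. \tag{2}$$

Since $1\le m\le K$ and $r_u<1$, it follows that

$$0<d_v\le 1/K\le1\qquad\text{for all }v\in Q. \tag{3}$$

The draw is therefore well defined, and there is a normalizing constant $C>0$ such that

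$$p_vd_v=Cr_v\qquad\text{for all }v\in Q. \tag{4}$$

**Remark:** For $\mathbf r=\mathbf 0$, FairLG is the classical greedy algorithm. For $r_*=0$, it is Brewer's method. To see why we divide by $d_v$, take $k=2$ and a single promise $r_u=1/2$. Drawing in proportion to mass would produce ticket $u$ with probability only $\frac14+\frac34\cdot\frac14=\frac7{16}$. FairLG produces it with probability $\frac13+\frac23\cdot\frac14=\frac12$.

#### 2) Performance of FairLG

We begin with fairness.

**Theorem 1.** *For every feasible $\mathbf r$, FairLG satisfies $\mathbb P\{u\in S_t\}\ge r_u$ for all $u$ and $t$, and hence satisfies (1). Moreover, for all $u$, $T\ge1$, and $\delta>0$,*

$$\mathbb P\Big\{\frac1T\sum_{t=1}^T\mathbb I_{\{u\in S_t\}}\le r_u-\delta\Big\}\le e^{-2T\delta^2}. \tag{5}$$

The reason is that a worker whose ticket is still in the pool is owed probability $sr_u$. By (4), what a draw pays this worker in expectation equals what the falling clock takes away. Appendix A gives the identity.

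Next we bound the utility.

**Theorem 2.** *For every feasible $\mathbf r$, FairLG satisfies $\mathbb E[f(S_t)]\ge(1-1/e)\,U_{\rm opt}$ in every round. In particular,*

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[f(S_t)]\ge(1-1/e)\,U_{\rm opt}.$$

The gap $U_{\rm opt}-f(S)$ is at most the mass-weighted sum of the gains of the remaining tickets. Together with (4), this implies that a draw does not increase $e^{-s}(U_{\rm opt}-f(S))$ in expectation. Comparing $s=1$ with $s=0$ gives the theorem. The details are in Appendices B and C.

### B. Complexity of FairLG

Only greedy steps query the oracle, so a round takes at most $nk$ queries and $O(nk)$ arithmetic operations. FairCG1 makes all of its queries before the first round. FairLG can be given the same feature by the support-reduction technique of Buchbinder and Feldman [13].

**Corollary 1.** *With $O(n^2k)$ oracle queries and polynomially many real operations, including exponentials, one can compute a distribution on at most $n+3$ sets of size at most $k$ such that independent samples from it satisfy the conclusions of Theorems 1 and 2.*

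The proof is in Appendix D.

### C. FairCG1 and FairCG2

We recall these algorithms in the continuous-time form analyzed in [1]. Let $R(\mathbf y)$ contain each worker $u$ independently with probability $y_u$, and define

$$F(\mathbf y)=\mathbb E[f(R(\mathbf y))],\qquad w_u(\mathbf y)=\mathbb E[\Delta(u|R(\mathbf y))],$$

$$P_f=\{\mathbf x:\mathbf r\le\mathbf x\le\mathbf 1,\ \mathbf x^{\mathsf T}\mathbf 1\le k\}.$$

FairCG1 starts at $\mathbf b=\mathbf 0$ and FairCG2 starts at $\mathbf b=\mathbf r$. Both follow

$$\mathbf y(\tau)=\mathbf b+\int_0^\tau(\mathbf x(\sigma)-\mathbf b)\,d\sigma,\qquad 0\le\tau\le1.$$

Here $\mathbf x(\tau)$ maximizes $\mathbf x^{\mathsf T}\mathbf w(\mathbf y(\tau))$ over $P_f$ and, as in [1], has coordinate sum $k$.

Each round independently rounds $\mathbf y(1)$ to a set. A rounding step picks two fractional coordinates $u,v$ and moves along $\pm(\mathbf 1_u-\mathbf 1_v)$ until one of them is integral. The sign is chosen at random so that the mean displacement is zero.

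**Theorem 3** ([1, Theorems 1–4]). *Both algorithms satisfy the conclusions of Theorem 1, and*

$$\mathbb E[f(S_t)]\ge(1-e^{-c})\,U_{\rm opt}+e^{-c}F(\mathbf b), \tag{6}$$

*where $c=1$ for FairCG1 and $c=1-\max\{\max_{u\in\mathcal N}r_u,\ \mathbf r^{\mathsf T}\mathbf 1/k\}$ for FairCG2.*

The proof, in Appendix E, compares the trajectory directly with an arbitrary fair schedule. It therefore does not need an optimal stationary policy to exist.

## V. MMSM-CF with Short-Term Fairness Guarantees

Suppose that $r_u=r$ for all workers, where $nr\le k$. Let $N_{u,t}$ count the selections of $u$ in the first $t$ rounds. In round $t$, the algorithm FairDG of [1] forms the set

$$A_t=\{u:rt-N_{u,t-1}\ge0\}.$$

If $|A_t|<k$, it selects $A_t$ and completes it greedily to $k$ workers. Otherwise, it selects $k$ workers with the largest values of $rt-N_{u,t-1}$.

**Theorem 4** ([1, Theorem 5]). *FairDG satisfies $N_{u,T}\ge\lfloor rT\rfloor$ for all $u$ and $T\ge1$. Hence it is $1$-fair, that is, $N_{u,T}/T\ge r-1/T$.*

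The proof, in Appendix F, bounds the total number of selections still needed to bring every worker up to a given count.

## VI. Conclusion

The fair $(1-1/e)$ guarantee for MMSM-CF follows from the classical greedy inequality once the promised selections are drawn by Brewer's rule and interleaved with greedy steps. The argument relies on the constraints being a single cardinality bound and individual lower bounds. We do not know whether a similar lottery handles the overlapping groups of [9], [10].

## Appendix

### A. Proof of Theorem 1

If the loop is empty, then $\mathbf r$ is the indicator vector of the output, and the theorem is immediate. Otherwise, fix a worker $u$ and put

$$X_u=\begin{cases}sr_u,&u\in Q,\\ 1,&u\notin Q.\end{cases}$$

If $u\notin Q$, a draw leaves $X_u$ unchanged. If $u\in Q$, then by (2) and (4) the expected change is

$$p_u(1-sr_u)-r_u\sum_{v\in Q\setminus\{u\}}p_vd_v=Cr_u(K-r_u)-r_u\,C(K-r_u)=0.$$

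At the start, $X_u=r_u$. At the end $s=0$, so $X_u=\mathbb I_{\{u\notin Q\}}\le\mathbb I_{\{u\in S_t\}}$. Hence $\mathbb P\{u\in S_t\}\ge r_u$.

Hoeffding's inequality [14] states that the average of $T$ independent $\{0,1\}$-valued variables falls at least $\delta$ below its mean with probability at most $e^{-2T\delta^2}$. The rounds are independent, so (5) follows. ∎

### B. Proof of Theorem 2

For a set $S$, write $g_u=\Delta(u|S)$ and $g_*=\max_{u\in\mathcal N}g_u$. Drawing ticket $v$ then raises $f(S)$ by $g_v\ge0$. We use the following bound, proved in Appendix C.

**Lemma 1.** *For every $S\subseteq\mathcal N$,*

$$U_{\rm opt}\le f(S)+\sum_{u\in\mathcal N}r_ug_u+r_*g_*.$$

*Proof of Theorem 2.* Consider any state of the algorithm, and let $D=U_{\rm opt}-f(S)$. Workers outside $Q$ lie in $S$ and have zero gain, so Lemma 1 gives

$$D\le\sum_{v\in Q}r_vg_v. \tag{7}$$

If the loop is empty, then $K=0$, so (7) gives $f(S)\ge U_{\rm opt}$ and we are done. Otherwise, we claim that every draw satisfies

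$$\sum_{v\in Q}p_v\,e^{d_v}(D-g_v)\le D. \tag{8}$$

If $D\le0$, this holds because $e^{d_v}(D-g_v)\le D$ for each $v$. Suppose that $D>0$. We have $e^x-1\le xe^x$, and $e^x/x$ decreases on $(0,1]$. Hence (3) gives

$$\frac{e^{d_v}-1}{d_v}\le e^{1/K},\qquad \frac{e^{d_v}}{d_v}\ge Ke^{1/K}.$$

By (4), the left side of (8) minus the right side is

$$C\sum_{v\in Q}r_v\Big(\frac{e^{d_v}-1}{d_v}\,D-\frac{e^{d_v}}{d_v}\,g_v\Big)\le CKe^{1/K}\Big(D-\sum_{v\in Q}r_vg_v\Big).$$

This is at most $0$ by (7), which proves (8).

Drawing $v$ replaces $(s,D)$ by $(s-d_v,\,D-g_v)$. So (8) says that a draw does not increase $e^{-s}D$ in expectation. This quantity is at most $U_{\rm opt}/e$ at the start, and it equals $U_{\rm opt}-f(S_t)$ at the end. Therefore $U_{\rm opt}-\mathbb E[f(S_t)]\le U_{\rm opt}/e$. ∎

### C. Proof of Lemma 1

For any set $O$, monotonicity and submodularity give

$$f(O)\le f(S\cup O)\le f(S)+\sum_{u\in O}\Delta(u|S). \tag{9}$$

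If $|O|\le k$, it follows that

$$f(O)\le f(S)+kg_*-\sum_{u\in O}(g_*-g_u).$$

Apply this to each set of a fair schedule, take expectations, and average over the rounds. Since $g_*-g_u\ge0$, condition (1) bounds the time-average utility of the schedule by

$$f(S)+kg_*-\sum_{u\in\mathcal N}r_u(g_*-g_u)=f(S)+\sum_{u\in\mathcal N}r_ug_u+r_*g_*.$$

Taking the supremum over fair schedules proves the lemma. ∎

This completes the proof of the main result.

### D. Proof of Corollary 1

We may assume that the loop is nonempty. Attach to each state of Algorithm 1 the vector

$$\mathbf h=\big((X_u)_{u\in\mathcal N},\ e^{-s},\ e^{-s}f(S)\big)\in\mathbb R^{n+2}.$$

We maintain an explicit distribution on states, beginning with the initial state. For each of the at most $k$ draws, replace every state by its at most $n+1$ successors, with the corresponding probabilities. Then reduce the support to at most $n+3$ states without changing $\mathbb E[\mathbf h]$.

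The reduction is Carathéodory's. More than $n+3$ vectors in $\mathbb R^{n+2}$ are affinely dependent, so we can shift the probabilities along a dependence until one of them vanishes, and repeat.

Both $X_u$ and $e^{-s}(U_{\rm opt}-f(S))$ are linear in $\mathbf h$, so reduction preserves their means. It does so without knowledge of $U_{\rm opt}$. The arguments of Appendices A and B therefore apply to the final distribution. Expanding a state takes at most $n+1$ queries, for a total of at most $k(n+3)(n+1)$. ∎

### E. Proof of Theorem 3

Each $\mathbf y(\tau)$ is a convex combination of $\mathbf b$ and points of $P_f$, so it lies in the unit cube. The endpoint $\mathbf y(1)=\int_0^1\mathbf x(\tau)\,d\tau$ lies in $P_f$ and has coordinate sum $k$.

Fix a fair schedule with time-average utility $V$. Let $\mathbf z$ be a limit point, as $T\to\infty$, of its vectors of expected selection fractions. Then $\mathbf z\in P_f$. Averaging (9) over $S=R(\mathbf y)$ and over the sets $O$ of the schedule gives

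$$V\le F(\mathbf y)+\mathbf z^{\mathsf T}\mathbf w(\mathbf y)\qquad\text{for all }\mathbf y\in[0,1]^{\mathcal N}.$$

For either algorithm, the definition of $c$ ensures that $c\ge0$ and $\mathbf b+c\mathbf z\in P_f$. Also $\mathbf x\ge\mathbf b$ and $0\le w_u=(1-y_u)\,\partial_uF\le\partial_uF$. By the maximality of $\mathbf x$, for almost every $\tau$,

$$\frac{d}{d\tau}F(\mathbf y)=(\mathbf x-\mathbf b)^{\mathsf T}\nabla F\ge(\mathbf x-\mathbf b)^{\mathsf T}\mathbf w\ge c\,\mathbf z^{\mathsf T}\mathbf w\ge c\,(V-F(\mathbf y)).$$

Thus $e^{c\tau}(V-F(\mathbf y(\tau)))$ is nonincreasing. Taking the supremum over fair schedules shows that $F(\mathbf y(1))$ is at least the right side of (6).

A rounding step adds $\xi(\mathbf 1_u-\mathbf 1_v)$, where $\mathbb E[\xi]=0$. By multilinearity, it changes $F$ by

$$\xi\,(\partial_uF-\partial_vF)-\xi^2\,\partial_u\partial_vF.$$

This has nonnegative mean, because submodularity gives $\partial_u\partial_vF\le0$. The step preserves the coordinate sum $k$ and the mean of every coordinate, and it makes another coordinate integral. Rounding therefore ends at a set $S_t$ of size $k$ with

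$$\mathbb P\{u\in S_t\}=y_u(1)\ge r_u,\qquad \mathbb E[f(S_t)]\ge F(\mathbf y(1)).$$

This proves (1) and (6), and (5) follows as in Appendix A. ∎

### F. Proof of Theorem 4

FairDG selects exactly $k$ workers per round. It also has the following priority property: if $u\in A_t$ and some selected worker $v$ has $N_{v,t-1}>N_{u,t-1}$, then $u$ is selected too.

Write $a^+=\max\{a,0\}$. We show by induction on $j+t$ that all integers $j,t\ge0$ satisfy

$$H(j,t)\triangleq\sum_{u\in\mathcal N}(j-N_{u,t})^+\le n\,(j-rt)^+. \tag{10}$$

Equality holds if $j=0$ or $t=0$. For $j,t\ge1$, let $L=\{u:N_{u,t-1}\le j-1\}$.

*Case i): $j-1>rt$.* Then $H(j,t)\le H(j-1,t)+n\le n(j-rt)$.

*Case ii): $S_t\subseteq L$.* Since $k\ge nr$,

$$H(j,t)=H(j,t-1)-k\le n(j-rt+r)^+-nr\le n(j-rt)^+.$$

*Case iii): neither holds.* Then $L\subseteq A_t$, and some selected worker lies outside $L$. The priority property gives $L\subseteq S_t$. Since $r\le1$,

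$$H(j,t)=H(j-1,t-1)\le n(j-1-rt+r)^+\le n(j-rt)^+.$$

This proves (10). Taking $t=T$ and $j=\lfloor rT\rfloor$ gives $H(j,T)=0$, so $N_{u,T}\ge\lfloor rT\rfloor$ for every worker $u$. ∎
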